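# Pointwise estimation with known effective smoothness: superposed anisotropies and estimators of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian white noise of level $\varepsilon$ and dimension $d\ge2$, the pointwise minimax rate on the union of the anisotropic Hölder balls of effective smoothness $\gamma$ is $(\varepsilon^2\ln\ln\frac1\varepsilon)^{\gamma/(2\gamma+1)}$, by a theorem of Klutchnikoff. This union is not convex. We ask what happens when $s$ of its members are superposed, and how nonlinear an optimal estimator has to be. With $\gamma$ and $s$ known and the Hölder exponents bounded, we determine the minimax $L_q$ risk ($q>1$) of polynomial estimators of degree $D$, up to constants independent of $s$ and $D$. It is obtained by replacing the iterated logarithm with
$$s^2\ln(1+N/s^2)+N\min(1,s/D)^{1/\gamma},\qquad N=(\ln\tfrac1\varepsilon)^{d-1}.$$
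For a single signal, a degree of order $(N/\ln N)^\gamma$ is therefore necessary and sufficient to reach the iterated logarithm. For unrestricted estimators we also find the rate for arbitrary prescribed weights. The iterated logarithm survives on the $r$-convex hull of the union exactly when $r\le1/(2\gamma+1)$.

## 1 Introduction

### 1.1 Statistical model

Let $d\ge2$. We observe
$$X_\varepsilon(du)=f(u)\,du+\varepsilon W(du),\qquad u\in[0,1]^d,$$
with $W$ a Gaussian white noise. The quantity of interest is $f(t)$, for a given $t\in(0,1)^d$.

For $\beta\in(0,\infty)^d$, let $H(\beta)$ be the set of continuous $f:\mathbb R^d\to[-1,1]$ such that, with $l_i=\lceil\beta_i\rceil-1$,
$$|\partial_i^{l_i}f(x+ye_i)-\partial_i^{l_i}f(x)|\le|y|^{\beta_i-l_i}\qquad\text{for all }x,y,i.$$
The bound $|f|\le1$ serves only to make infinite sums converge. Fix $b\in(0,\infty)^d$ and $0<\gamma<(\sum_i1/b_i)^{-1}$, and put
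$$\mathcal B(\gamma)=\Big\{\beta\in\prod_i(0,b_i]:\ \sum_i\frac1{\beta_i}=\frac1\gamma\Big\},\qquad \Sigma(\gamma)=\bigcup_{\beta\in\mathcal B(\gamma)}H(\beta).$$

An estimator has *degree at most $D$* if it is a polynomial of total degree at most $D$ in finitely many integrals $\int\phi\,dX_\varepsilon$, $\phi\in L^2$. The polynomial, the functions $\phi$ and their number may depend on $\varepsilon$. Fix $q>1$. For a class $\mathcal F$, set
$$R_D(\mathcal F)=\inf_{\deg\tilde f\le D}\ \sup_{f\in\mathcal F}\big(\mathbf E_f|\tilde f-f(t)|^q\big)^{1/q}.$$
For $D=\infty$ the infimum runs over all estimators.

Unless stated otherwise, constants (including those in $\asymp$) depend only on $d,b,\gamma,t,q$, and $\varepsilon$ is smaller than such a constant. We write
$$p=\frac1{2\gamma+1},\qquad N=\Big(\ln\frac1\varepsilon\Big)^{d-1},\qquad \eta_\varepsilon=\Big(\varepsilon^2\ln\ln\frac1\varepsilon\Big)^{\gamma p}.$$
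The identity $2\gamma p=1-p$ is used throughout.

### 1.2 Our goal

Klutchnikoff [6] proved that $R_\infty(\Sigma(\gamma))\asymp\eta_\varepsilon$. His estimator selects a bandwidth from the data. Since $\Sigma(\gamma)$ is not convex, this result leads to two related questions.

First, suppose that the signal is a sum of several components, each with effective smoothness $\gamma$ and its own unknown anisotropy. The sum of an element of $H(\beta)$ and an element of $H(\beta')$ has in general only the smoothness $\beta\wedge\beta'$. Results for Hölder classes then guarantee a rate that is worse by a power of $\varepsilon$. What is the true rate?

Second, on each $H(\beta)$ a linear estimator attains the minimax rate. How far from linear must an estimator be to attain $\eta_\varepsilon$ on the union?

To treat both questions, we define, for nonnegative summable weights $a=(a_k)$,
$$\mathcal F(a)=\Big\{\sum_ka_kf_k:\ f_k\in\Sigma(\gamma)\Big\}.$$
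We let $\Sigma_s(\gamma)$ be the set of all convex combinations of $s$ elements of $\Sigma(\gamma)$.

### 1.3 Results

**Theorem 1.** *For $s\in\{1,2,\dots\}$ and $D\in\{1,2,\dots,\infty\}$, let*
$$\lambda=s^2\ln\Big(1+\frac N{s^2}\Big)+N\min\Big(1,\frac sD\Big)^{1/\gamma}.$$
*Then, with positive constants independent of $s$, $D$ and $\varepsilon$,*
$$R_D(\Sigma_s(\gamma))\le C(\varepsilon^2\lambda)^{\gamma/(2\gamma+1)},\tag{U.B.}$$
$$R_D(\Sigma_s(\gamma))\ge c\,(\varepsilon^2\lambda)^{\gamma/(2\gamma+1)}.\tag{L.B.}$$

**Remark 1.** On $\Sigma(\gamma)$ itself we have
$$\lambda\asymp\ln\ln\tfrac1\varepsilon+D^{-1/\gamma}(\ln\tfrac1\varepsilon)^{d-1}.$$
Linear estimators thus lose only a power of the logarithm, and no fixed degree improves their rate. The rate $\eta_\varepsilon$ is attained if and only if $D$ is at least of order
$$\Big(\frac{(\ln1/\varepsilon)^{d-1}}{\ln\ln1/\varepsilon}\Big)^{\gamma}.$$
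The dimension, which does not appear in $\eta_\varepsilon$, governs this critical degree. With $s$ components, degree $s$ is no better in order than degree one. For unrestricted estimators, any fixed number of components leaves the rate $\eta_\varepsilon$ unchanged.

The next theorem treats unequal weights. Put $K=\lfloor\sqrt N\rfloor$ and $L_k=\ln(eN/k^2)$ for $k\le K$.

**Theorem 2.** *Uniformly over weights $a_1\ge a_2\ge\dots\ge0$ with sum one,*
$$R_\infty(\mathcal F(a))\asymp\varepsilon^{1-p}\rho(a),\qquad \rho(a)=\sum_{k\le K}a_k^pL_k^{\gamma p}+N^{\gamma p}\Big(\sum_{k>K}a_k\Big)^p.$$

A single component of fixed weight $a_k$ has minimax risk of order $a_k^p\eta_\varepsilon$. So the risks of the $K$ largest components add up, with $L_k$ in place of $\ln\ln\frac1\varepsilon$. The remaining components act only through their total weight.

**Corollary 1.** *For $0<r\le1$, let $\mathrm{co}_r$ be the union of the $\mathcal F(a)$ with $\sum_ka_k^r\le1$. With constants that may also depend on $r$,*
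$$R_\infty(\mathrm{co}_r)\asymp\begin{cases}\eta_\varepsilon,& r\le p,\\ \varepsilon^{1-p}N^{(1-p/r)/2},& p<r\le1.\end{cases}$$

**Remark 2.** If the $s$ anisotropies are revealed, the minimax rate for their worst choice corresponds to $\lambda=\min(s,N)$; see Appendix E. For $s\le N$ and $D=\infty$, not knowing them therefore multiplies $\lambda$ by $s\ln(1+N/s^2)$. This price starts at the iterated logarithm, peaks at order $\sqrt N$, and falls to a constant at $s\asymp N$.

**Remark 3.** The case $s=1$, $D=\infty$ is the theorem of [6]. Goldenshluger and Lepski [4] recovered its upper bound from a general selection rule. Serdyukova [10] shows, in regression, that an unknown orientation of the axes costs at least a full logarithm. Jeong and Ročková [5] allow different anisotropies with a common harmonic mean on disjoint boxes, under $L^2$ loss. We know of no earlier determination of the rates for $\Sigma_s(\gamma)$, or for polynomial estimators on $\Sigma(\gamma)$.

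Several ingredients come from elsewhere.

- The expression $s^2\ln(1+N/s^2)$ is the rate of Collier, Comminges and Tsybakov [2] for the sum of the entries of an $s$-sparse vector in $\mathbb R^N$. They also treat $\ell_r$ balls. Our proofs find such a structure, in approximate form, at every resolution level.
- The role of the convex hull for linear estimators on nonconvex classes is studied by Cai and Low [1].
- Tensor-product expansions were used for anisotropic adaptation by Neumann and von Sachs [8]. Thresholds growing like the square root of the level appear in Delyon and Juditsky [3].
- Degree is used as a measure of the complexity of an estimator by Schramm and Wein [9].
- Priors obtained by duality from polynomial inequalities appear in Lepski, Nemirovski and Spokoiny [7].

**Remark 4.** We do not obtain exact constants. The estimator is tuned using $s$, $a$ or $r$, according to the statement. For prescribed weights together with a finite degree, we prove only the upper bound of Proposition 1.

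## 2 Procedure

The lemmas are proved in the appendices. In Sections 2 and 3 we assume $q\ge2$, which is enough for the upper bounds.

### 2.1 Collection of linear statistics

Let $\delta=\min_i(1-t_i)$. Let $\varphi_0$ vanish outside $[0,\delta]$ and be, on this interval, the polynomial of degree less than $\lceil\max_ib_i\rceil$ such that $\int\varphi_0P=P(0)$ for every polynomial $P$ of such degree. Put
$$\varphi_l(u)=2^l\varphi_0(2^lu),\qquad \psi_0=\varphi_0,\qquad \psi_l=\varphi_l-\varphi_{l-1}\quad(l\ge1).$$
For $l\le l'$, the function $\varphi_l$ is a polynomial on the support of $\varphi_{l'}$, so $\langle\varphi_l,\varphi_{l'}\rangle=2^l\varphi_0(0)$. Hence the $\psi_l$ are orthogonal and $\|\psi_l\|_2^2\le C2^l$.

For $j\in\{0,1,\dots\}^d$, put
$$Y_j=\int\prod_i\psi_{j_i}(u_i-t_i)\,X_\varepsilon(du),\qquad \theta_j(f)=\mathbf E_fY_j.$$
The $Y_j$ are independent Gaussian variables. *Layer $n$* is the set of $j$ with $|j|:=\sum_ij_i=n$. For a sufficiently large constant $C_1$, put
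$$\sigma_n=C_1\varepsilon2^{n/2},\qquad M_n=C_12^{-\gamma n}.$$
Then $\operatorname{Var}Y_j\le\sigma_n^2$ on layer $n$.

Given an integer $\ell\ge1$, let $\mathcal P(n,\ell)$ be the partition of layer $n$ according to the value of $(\lfloor j_1/\ell\rfloor,\dots,\lfloor j_{d-1}/\ell\rfloor)$. Each block $B$ has at most $\ell^{d-1}$ elements. We write $Y_B$ and $\theta_B$ for the sums over $B$.

**Lemma 1.** *Let $\beta\in\mathcal B(\gamma)$, $f\in H(\beta)$, $\kappa=\gamma/(2d)$ and $j^*(n,\beta)=(n\gamma/\beta_i)_i$. Then $f(t)=\sum_j\theta_j(f)$. For $n,\ell\ge1$ and $a,\tau>0$,*
$$\sum_{|j|=n}2^{\kappa|j-j^*(n,\beta)|_\infty}|\theta_j(f)|\le M_n,\tag{1}$$
$$\sum_{B\in\mathcal P(n,\ell)}\min(a|\theta_B(f)|,\tau)\le C\min(aM_n,\tau)+\frac{C\tau}{\ell^{d-1}}\ln_+^{d-1}\frac{aM_n}\tau.\tag{2}$$

On each layer, a component is thus concentrated near one site, whose position encodes its anisotropy.

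### 2.2 Polynomial thresholds

**Lemma 2.** *There are positive constants $C_0,c_0,C$, depending only on $q$, with the following property. Let $m,D\ge1$ be integers and $M,\tau>0$, with $D\ge C_0mM/\tau$. There is a polynomial $G$ of degree at most $D$ such that, whenever $Y$ is Gaussian with mean $\theta\in[-M,M]$ and variance at most $\tau^2/m$,*
$$|\mathbf EG(Y)-\theta|\le C\min(|\theta|,\tau),$$
$$\|G(Y)-\mathbf EG(Y)\|_q\le C\min(|\theta|,\tau)+C\tau e^{-c_0m}.$$

When $D=\infty$, we apply the lemma with any sufficiently large finite degree.

### 2.3 Definition of the procedure

Besides $D$, there is one tuning parameter $\omega\in[1,1/\varepsilon]$. Let $n_0$ be the first $n\ge0$ with $M_n\le\omega\sigma_n$. Then
$$\sigma:=\sigma_{n_0}\asymp\varepsilon^{1-p}\omega^{-p}.\tag{3}$$
Let $n_1=\lceil\gamma^{-1}\log_2(1/\varepsilon)\rceil\ge n_0$. For $n=n_0+i\le n_1$ with $i\ge1$, put
$$m_i=\lceil1/c_0\rceil\,i,\qquad v_i=\sigma_n\sqrt{m_i},\qquad \tau_i=v_i\,\ell_i^{(d-1)/2},$$
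where $\ell_i\ge1$ is the least integer for which $\tau_i\ge C_0m_iM_n/D$. Let $G_i$ be given by Lemma 2 for $(m_i,D,M_n,\tau_i)$. The estimator is
$$\hat f_{\omega,D}=\sum_{|j|\le n_0}Y_j+\sum_{i=1}^{n_1-n_0}\ \sum_{B\in\mathcal P(n_0+i,\ell_i)}G_i(Y_B).$$
Its degree is at most $D$.

**Remark 5.** The degree constraint can force a threshold far above the noise level. We then use blocks as large as that threshold permits. By (2), this avoids paying the threshold separately for each coefficient near the site of a component.

## 3 Proof of (U.B.)

### 3.1 Method

The upper bounds of both theorems and of the corollary follow from one inequality. Put
$$\Psi(x)=x^p\ln^{\gamma p}(e+x),\qquad \Phi(x)=\min(x,\Psi(x)).$$

**Proposition 1.** *If $\sum_ka_k\le1$ and $f\in\mathcal F(a)$, then*
$$\|\hat f_{\omega,D}-f(t)\|_q\le C\varepsilon^{1-p}\omega^{-p}\Big[\sqrt N+\sum_k\Phi(\omega a_k)+\frac\omega D+\omega\sum_k\min\Big(a_k,\frac1D\Big)\Big].$$

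We prove this first and then choose $\omega$.

### 3.2 Proof of Proposition 1

Write $n=n_0+i$. The choice of $\ell_i$ gives
$$\tau_i\le v_i+Cm_iM_n/D,\qquad \tau_i\ell_i^{1-d}\le v_i\le\tau_i.\tag{4}$$
Also $M_n\le\omega\sigma2^{-\gamma i}$.

**a) Linear and omitted layers.** Each layer up to $n_1$ has at most $CN$ elements. The linear part of the estimator therefore has stochastic error at most $C\sigma\sqrt N$. By (1), the layers beyond $n_1$ contribute at most $C\varepsilon\le C\sigma$ to $f(t)$.

**b) Thresholded layers.** We have $|\theta_B(f)|\le M_n$ and $\operatorname{Var}Y_B\le\tau_i^2/m_i$, so Lemma 2 applies. For independent centred variables, the Marcinkiewicz–Zygmund and Minkowski inequalities give $\|\sum Z_B\|_q\le C(\sum\|Z_B\|_q^2)^{1/2}$. The error on these layers is thus at most $C(S+\sqrt V)$, where
$$S=\sum_i\sum_B\min(|\theta_B(f)|,\tau_i),\qquad V=\sum_i\#\mathcal P(n,\ell_i)\,\tau_i^2e^{-2i}.$$
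Since $\#\mathcal P(n,\ell_i)\le C(1+N\ell_i^{1-d})$, (4) yields
$$V\le C\sum_i(\tau_i^2+Nv_i^2)e^{-2i}\le C\sigma^2(N+\omega^2/D^2).$$

**c) The sum $S$.** The function $\min(|\cdot|,\tau)$ is subadditive, so we may treat the components separately. By (2) and (4), a component of weight $a_k$ contributes at most a constant times
$$\sum_im_iM_n\min(a_k,1/D)+\sum_i\Big[\min(a_kM_n,v_i)+v_i\ln_+^{d-1}\frac{a_kM_n}{v_i}\Big].$$
The first sum is at most $C\omega\sigma\min(a_k,1/D)$.

Put $x=\omega a_k$ and $w_i=2^{i/2}\sqrt i$. The second sum is at most $C\sigma U$, where
$$U=\sum_{i\ge1}\Big[\min(x2^{-\gamma i},w_i)+w_i\ln_+^{d-1}\frac{x2^{-\gamma i}}{w_i}\Big].$$
Let $i_*$ be the first $i\ge1$ with $x2^{-\gamma i}\le w_i$. Then $i_*\le C\ln(e+x)$, and the terms $i\ge i_*$ sum to at most $Cx2^{-\gamma i_*}$.

For $i<i_*$, the logarithm is at most $C(i_*-i)$, and $w_i\le2^{-(i_*-1-i)/2}w_{i_*-1}$. These terms, if there are any, sum to at most $Cw_{i_*-1}\le Cx2^{-\gamma i_*}$. Finally, $x2^{-\gamma i_*}\le x$ and
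$$x2^{-\gamma i_*}\le(x2^{-\gamma i_*})^p\,w_{i_*}^{1-p}=x^pi_*^{\gamma p}.$$
Hence $U\le C\Phi(x)$. Together with (3), this proves the proposition. ∎

### 3.3 Choice of the parameter

In each case we choose $\omega$ so that the bracket in Proposition 1 is at most $C\sqrt N$.

**A) Theorem 1.** We have $1\le\lambda\le2N$. Take $\omega=\sqrt N(2N/\lambda)^\gamma$, so that $\omega^{-p}\sqrt N\asymp\lambda^{\gamma p}$. Let $a$ have sum one and at most $s$ nonzero entries. The terms involving $D$ sum to at most $2\omega\min(1,s/D)\le C\sqrt N$.

If $s\ge\sqrt N$, then $\lambda\ge N\ln2$, and $\sum_k\Phi(\omega a_k)\le\omega\le C\sqrt N$.

If $s<\sqrt N$, put $L=\ln(1+N/s^2)\ge\ln2$. Then
$$\omega/s\le y:=2^\gamma(\sqrt N/s)^{1/p}L^{-\gamma},\qquad \ln(e+y)\le CL.$$
The function $\Psi$ increases and $\Psi(x)/x$ decreases, so $\Psi(x)\le\Psi(y)(1+x/y)$. Therefore
$$\sum_k\Phi(\omega a_k)\le2s\Psi(y)\le C\sqrt N.$$
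The estimator does not depend on $a$, and (U.B.) follows.

**B) Theorem 2.** Subadditivity of $x^p$ and Hölder's inequality give
$$1\le\rho(a)\le K^{1-p}L_1^{\gamma p}+N^{\gamma p}=o(\sqrt N).$$
We may thus take $D=\infty$ and $\omega^p=\sqrt N/\rho(a)$.

For $k\le K$, monotonicity of the weights gives $k(\omega a_k)^p\le\sqrt N$, whence $\ln(e+\omega a_k)\le CL_k$. It follows that
$$\sum_{k\le K}\Phi(\omega a_k)\le C\omega^p\rho(a)=C\sqrt N.$$
Moreover, $(\omega\sum_{k>K}a_k)^p\le\omega^p\rho(a)N^{-\gamma p}=N^{p/2}$. So the terms $k>K$ sum to at most $\sqrt N$.

**C) Corollary 1.** Take $D=\infty$. If $r\le p$, let $\omega=\sqrt N(N/\ln N)^\gamma$. Since $\sum_ka_k^p\le1$, we get $\sum_k\Phi(\omega a_k)\le\Psi(\omega)\le C\sqrt N$. If $p<r\le1$, use $\Phi(x)\le C_rx^r$ and take $\omega=N^{1/(2r)}$. ∎

## 4 Proof of (L.B.)

### 4.1 Method

The two terms of $\lambda$ have different origins. The first comes from hiding each component among about $\sqrt N$ orthogonal bumps. This extends the mixture argument of [6].

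For the second, we use the fact that the mean of an estimator with small risk responds only weakly, to first order, to a bump at a random site. Its bias therefore has slope close to $-1$ in that direction. A polynomial of degree $D$ needs a fraction $1/D$ of the available amplitude to correct this slope. We show that these errors add up over the $s$ components, even if the estimator mixes the sites.

### 4.2 Notations

Fix $g\in C^\infty(\mathbb R)$, supported in $[-1,1]$, equal to $1$ on $[-\frac12,\frac12]$, and with integral zero. Put
$$g_j(u)=\prod_ig\big(2^{j_i}(u_i-t_i)\big),\qquad A_n=\{j:\ |j|=n,\ j_i\ge\gamma n/b_i\text{ for all }i\}.$$
Then $g_j(t)=1$. For $|j|=n$, the quantity $\varsigma_n:=\varepsilon/\|g_j\|_2$ is of order $\varepsilon2^{n/2}$.

**Lemma 3.** *The $g_j$ are pairwise orthogonal. There is $c_1>0$ such that, for all large $n$, $\#A_n\ge c_1n^{d-1}$ and the following holds for each $j\in A_n$: the function $g_j$ is supported in $[0,1]^d$, and $ug_j\in\Sigma(\gamma)$ whenever $|u|\le\mu_n:=c_12^{-\gamma n}$.*

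For $x\in[\varepsilon^{2/3},2]$, let $n(x)$ be the first $n$ with $x\mu_n\le\varsigma_n$. Then $2^{n(x)(\gamma+1/2)}\asymp x/\varepsilon$. For $n=n(x)$ we therefore have
$$\#A_n\ge c_2N,\qquad x\mu_n\asymp\varsigma_n\asymp x^p\varepsilon^{1-p}.\tag{5}$$

**Lemma 4.** *For $\mu>0$ and an integer $D\ge1$, there are probability measures $\nu_+,\nu_-$ on $[-\mu/2,\mu/2]$ with $\int|u|\,d\nu_\pm\le\mu/(2D)$ such that*
$$\int P\,d\nu_+-\int P\,d\nu_-=\frac{\mu}{8D}P'(0)$$
*for every polynomial $P$ of degree at most $D$.*

### 4.3 Proof for arbitrary estimators

We first show that, for weights $a_1,\dots,a_K\in\{0\}\cup[\sqrt\varepsilon,1]$,
$$R_\infty(\mathcal F(a))\ge c\,\varepsilon^{1-p}\sum_{k\le K}a_k^pL_k^{\gamma p}.\tag{6}$$

Omit the zero weights. Put $n_k=n(2a_k/\sqrt{L_k})$ and $h_k=a_k\mu_{n_k}$. By the definition of $n(\cdot)$ and (5),
$$h_k^2/\varsigma_{n_k}^2\le L_k/4,\qquad h_k\asymp\varepsilon^{1-p}a_k^pL_k^{\gamma p}.$$
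Choose disjoint sets $E_k\subset A_{n_k}$, each with $K'=\lfloor c_2\sqrt N\rfloor$ elements. This is possible because $KK'\le c_2N$. Draw $J_k$ uniformly in $E_k$, independently. Then $f=\sum_kh_kg_{J_k}$ belongs to $\mathcal F(a)$, and $f(t)=h:=\sum_kh_k$.

Let $\bar{\mathbf P}$ be the resulting law of the observation, and $\mathbf P_0$ the law for $f=0$. By orthogonality,
$$\mathbf E_0\Big(\frac{d\bar{\mathbf P}}{d\mathbf P_0}\Big)^2=\prod_k\Big(1+\frac{e^{h_k^2/\varsigma_{n_k}^2}-1}{K'}\Big)\le\exp\Big(\frac1{K'}\sum_{k\le K}\Big(\frac{eN}{k^2}\Big)^{1/4}\Big)\le C_2.$$
For any estimator $\tilde f$, the event $E=\{\tilde f\ge h/2\}$ thus satisfies $\bar{\mathbf P}(E)^2\le C_2\mathbf P_0(E)$. So either $\mathbf P_0(E)\ge1/(4C_2)$ or $\bar{\mathbf P}(E^c)\ge1/2$. In both cases the maximal risk is at least $ch$, which proves (6).

**A) The first term in Theorem 1.** If $s\le K$, take $s$ weights equal to $1/s$. The sum in (6) is at least $(s^2L_s)^{\gamma p}$, and $L_s\ge\ln(1+N/s^2)$. If $s>K$, use $\Sigma_K(\gamma)\subset\Sigma_s(\gamma)$ and $s^2\ln(1+N/s^2)\le N\le CK^2$.

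**B) Theorem 2.** Merge the weights by setting $a_k'=\sum_{l\ge0}a_{k+lK}$ for $k\le K$. Then $\mathcal F(a')\subset\mathcal F(a)$. Since $a$ is nonincreasing,
$$a_k'\ge\max\Big(a_k,\ \frac1K\sum_{l>K}a_l\Big).$$
Hence $\sum_k(a_k')^pL_k^{\gamma p}\ge c\rho(a)\ge c$. Deleting the weights below $\sqrt\varepsilon$ changes this sum by at most $K\varepsilon^{p/2}L_1^{\gamma p}=o(1)$. Now apply (6).

**C) Corollary 1.** For $r\le p$, use $\Sigma(\gamma)\subset\mathrm{co}_r$. For $r>p$, apply (6) with $K$ weights equal to $K^{-1/r}$.

### 4.4 Proof for estimators of degree $D$

It remains to obtain the second term of $\lambda$, for $D<\infty$. Replacing $s$ by $\min(s,\lceil D/2\rceil)$ changes $\min(1,s/D)$ by a factor of at most two. We may therefore assume that $s\le D$ and $s-1\le D/2$. We may also assume $s/D\ge\sqrt\varepsilon$, since otherwise the first term of $\lambda$ dominates.

Take $n=n\big(s/(D\sqrt N)\big)$, and drop the index $n$ from $A_n,\mu_n,\varsigma_n$. Let $\tilde f$ have degree at most $D$ and maximal risk $R<\infty$ on $\Sigma_s(\gamma)$. We claim that
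$$R\ge c\min\big(\varsigma\sqrt N,\ s\mu/D\big).\tag{7}$$
By (5), both quantities on the right are of order $\varepsilon^{1-p}N^{\gamma p}(s/D)^p$. So (7) completes the proof of (L.B.).

**a) The slope of the bias.** For $\theta\in\mathbb R^A$, put
$$f_\theta=\sum_{j\in A}\theta_jg_j,\qquad \Gamma(\theta)=\mathbf E_{f_\theta}\tilde f-\sum_j\theta_j.$$
Then $\Gamma$ is a polynomial of degree at most $D$. Let $\Theta$ be the set of $\theta$ with at most $s$ nonzero entries and $\|\theta\|_1\le\mu$. For $\theta\in\Theta$, Lemma 3 gives $f_\theta\in\Sigma_s(\gamma)$, so $|\Gamma(\theta)|\le R$.

Differentiating the Gaussian likelihood gives
$$\sum_{j\in A}\big(\partial_j\Gamma(\theta)+1\big)=\mathbf E_{f_\theta}\Big[\big(\tilde f-f_\theta(t)\big)\,\varepsilon^{-1}\!\int\sum_{j\in A}g_j\,dW\Big].$$
The last factor is centred Gaussian with variance $\#A/\varsigma^2$. Since $q>1$, Hölder's inequality bounds the right side by $CR\sqrt{\#A}/\varsigma$ on $\Theta$. Thus either $R\ge c\varsigma\sqrt N$, and (7) holds, or
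$$\frac1{\#A}\sum_{j\in A}\partial_j\Gamma(\theta)\le-\frac12\qquad\text{for all }\theta\in\Theta.\tag{8}$$
Assume (8) from now on.

**b) Accumulation over the components.** Let $\chi(x)=(1-2x/\mu)_+$. For $0\le k\le s$, put
$$V_k=\mathbf E\Big[\chi\Big(\sum_{l=1}^s|u_l|\Big)\,\Gamma\Big(\sum_{l=1}^su_le_{J_l}\Big)\Big].$$
Here all variables are independent, the $J_l$ are uniform on $A$, and $u_l$ has law $\nu_+$ for $l\le k$ and $\nu_-$ for $l>k$. The cutoff $\chi$ confines the argument of $\Gamma$ to $\Theta$, so $|V_k|\le R$.

To compare $V_k$ with $V_{k-1}$, condition on the variables with index $l\ne k$. Set
$$x^\circ=\sum_{l\ne k}|u_l|,\qquad \theta^\circ=\sum_{l\ne k}u_le_{J_l}.$$
If $x^\circ\ge\mu/2$, both conditional expectations vanish, and so does $\chi(x^\circ)$. Otherwise $\theta^\circ+ue_j\in\Theta$ for all $j\in A$ and $|u|\le\mu/2$. Replacing $\chi(x^\circ+|u_k|)$ by $\chi(x^\circ)$ then changes each conditional expectation by at most $(2R/\mu)\mathbf E|u_k|\le R/D$.

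Apply Lemma 4 to $u\mapsto\Gamma(\theta^\circ+ue_j)$, average over $j$, and use (8). This gives
$$V_k-V_{k-1}\le-\frac\mu{16D}\,\mathbf E\chi(x^\circ)+\frac{2R}D.$$
Now $\mathbf E\chi(x^\circ)\ge1-(s-1)/D\ge1/2$. Summing over $k$ and using $s\le D$, we obtain
$$-2R\le V_s-V_0\le-\frac{s\mu}{32D}+2R.$$
Hence $R\ge s\mu/(128D)$, and (7) is proved. ∎

## A Proof of Lemma 1

Let $|j|=n\ge1$ and $j^*=j^*(n,\beta)$. The coordinates of $j-j^*$ sum to zero, so some $i$ satisfies $j_i-j_i^*\ge|j-j^*|_\infty/d$. For this $i$ we have $j_i\ge1$. Since $\beta_i\ge\gamma$,
$$\beta_ij_i\ge\gamma n+2\kappa|j-j^*|_\infty.$$

The function $\psi_{j_i}$ annihilates the Taylor polynomial of $f$ in direction $i$ and is supported in $[0,2^{1-j_i}]$. All the $\psi_l$ are uniformly bounded in $L^1$. Integrating first in direction $i$, we get
$$|\theta_j(f)|\le C2^{-\beta_ij_i}\le C2^{-\gamma n-2\kappa|j-j^*|_\infty}.$$
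Summation gives (1) for $C_1$ large enough.

In particular, $\sum_j\theta_j(f)$ converges absolutely. Its partial sum over $\{0,\dots,l\}^d$ equals $\int f(u)\prod_i\varphi_l(u_i-t_i)\,du$, which tends to $f(t)$ by continuity.

If $aM_n\le\tau$, then (2) follows from (1). Otherwise, index the blocks by points of $\mathbb Z^{d-1}$. Let $h$ be the sup-distance from the index of $B$ to $(\lfloor j_i^*/\ell\rfloor)_{i<d}$. By (1), $|\theta_B|\le M_n2^{-\kappa(h-1)\ell}$. Put
$$h_0=1+\Big\lceil\frac{\log_2(aM_n/\tau)}{\kappa\ell}\Big\rceil.$$
The left side of (2) is at most
$$C\tau h_0^{d-1}+C\tau\sum_{h>h_0}h^{d-2}2^{-\kappa(h-h_0)}\le C\tau h_0^{d-1},$$
which gives (2). ∎

## B Proof of Lemma 2

By scaling, take $\tau=1$. If $M\le1$, the polynomial $G=0$ works. Assume $M>1$.

Let $\Lambda$ be the triangular wave of period $4$ with $\Lambda(y)=y$ on $[-1,1]$ and $\Lambda(2-y)=\Lambda(y)$. With $\xi$ standard normal and independent of $Y$, put
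$$F(y)=\mathbf E\Lambda(y+\xi/\sqrt m)=\sum_{k\text{ odd}}\frac{8(-1)^{(k-1)/2}}{\pi^2k^2}\,e^{-\pi^2k^2/(8m)}\sin\frac{\pi ky}2.$$
Then $|F|\le1$ and $|F'|\le1$. The sum $F_m$ of the terms $k\le m$ satisfies
$$|F-F_m|+|F'-F_m'|\le Ce^{-m},\qquad |F_m^{(l)}|\le(\pi m/2)^l.$$

Let $P$ be the Taylor polynomial of order $D$ of $F_m$ at zero. It is odd. From $\sum_{l\ge D}x^l/l!\le e^{-D+ex}$ we get
$$|P-F_m|(y)+|P'-F_m'|(y)\le Cm\,e^{-D+5m|y|}.$$
Also $\|e^{5m|Y|}\|_q\le2e^{5mM+13qm}$. With $C_0=13q+7$, it follows that
$$\|(P-F)(Y)\|_q+\|(P'-F')(Y)\|_q\le Ce^{-m}\qquad(|\theta|\le M).\tag{9}$$

Take $G(y)=y-P(y)$. For a fixed variance, the function $\theta\mapsto\mathbf EP(Y)$ is odd. By (9), both it and its derivative are bounded by $C$ on $[-M,M]$. This proves the bias bound.

If $|\theta|>1/2$, then $\|G(Y)-\theta\|_q\le C$, which gives the second bound. If $|\theta|\le1/2$, put $Y'=Y+\xi/\sqrt m$. Its variance is at most $2/m$, so $\mathbf P(|Y'|>1)\le2e^{-m/16}$. By the Jensen and Cauchy–Schwarz inequalities,
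$$\|Y-F(Y)\|_q\le\|Y'-\Lambda(Y')\|_q\le2\|Y'\mathbf 1_{|Y'|>1}\|_q\le Ce^{-m/(32q)}.$$
Together with (9), this proves the second bound with $c_0=1/(32q)$. ∎

## C Proof of Lemma 3

If $l<l'$, then $g(2^l\cdot)=1$ on the support of $g(2^{l'}\cdot)$, and the latter function has integral zero. This gives orthogonality.

Since $\gamma\sum_i1/b_i<1$, the set $A_n$ is a lattice simplex with side of order $n$, which gives the count. All coordinates of $j\in A_n$ tend to infinity with $n$, which gives the statement on supports.

For $j\in A_n$, put $\beta_i=\gamma n/j_i$. Then $\beta\in\mathcal B(\gamma)$ and $2^{-\gamma n}=2^{-j_i\beta_i}$. The increment of $2^{-\gamma n}\partial_i^{l_i}g_j$ over a step $ye_i$ is at most
$$C2^{-j_i(\beta_i-l_i)}\min(1,2^{j_i}|y|)\le C|y|^{\beta_i-l_i},$$
with $C$ depending only on $g,b,d$. Thus $ug_j\in H(\beta)$ for $|u|\le\mu_n$, if $c_1$ is small enough. ∎

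## D Proof of Lemma 4

By scaling, take $\mu=2$. Let $l\in\{D,D+1\}$ be odd, let $T_l$ be the Chebyshev polynomial, and put $Q(u)=T_l(u)/(uT_l'(0))$. This is an even polynomial of degree at most $D$ with $Q(0)=1$. Since $|T_l(u)|=|\sin(l\arcsin u)|$ on $[-1,1]$,
$$|Q(u)|\le\min\Big(1,\frac1{l|u|}\Big)\le\frac2{1+D|u|}.$$

By Bernstein's inequality, the derivative at zero of a polynomial is at most its degree times its supremum norm on $[-1,1]$. Applied to $PQ$, this gives
$$\frac{|P'(0)|}{4D}\le\sup_{|u|\le1}\frac{|P(u)|}{1+D|u|}\qquad(\deg P\le D).$$
The Hahn–Banach and Riesz theorems then provide a signed measure $\nu$ on $[-1,1]$ such that
$$\int P\,d\nu=\frac{P'(0)}{4D},\qquad \int(1+D|u|)\,d|\nu|\le1.$$
Taking $P=1$ shows that its positive and negative parts have the same mass, which is at most $1/2$. Adding the same atom at zero to both gives $\nu_+$ and $\nu_-$. ∎

## E Proof of Remark 2

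The class is now the convex hull of $H(\beta^1)\cup\dots\cup H(\beta^s)$, with the $\beta^k\in\mathcal B(\gamma)$ known.

For $s>N$, the upper bound follows from Theorem 1. For $s\le N$, define $n_0$ and $\sigma$ with $\omega=\sqrt s$. On each layer $n_0-i$, $i\ge0$, keep the indices within sup-distance $2\gamma i/\kappa$ of some $j^*(n_0-i,\beta^k)$. Estimate $f(t)$ by the sum of the corresponding $Y_j$. By (1), the bias is at most $CM_{n_0}\le C\sqrt s\,\sigma$. The variance is at most
$$Cs\sigma^2\sum_{i\ge0}(1+i)^{d-1}2^{-i}.$$
By (3), the risk is at most $C(\varepsilon^2s)^{\gamma p}$.

For the lower bound, let $s'=\min(s,\lfloor c_2N\rfloor)$ and $n=n(1/\sqrt{s'})$. Choose $s'$ indices in $A_n$, with the anisotropies given in Appendix C. The average $f$ of the corresponding functions $\mu_ng_j$ has $\|f\|_2\le\varepsilon$. By (5), $f(t)=\mu_n\asymp(\varepsilon^2s')^{\gamma p}$. The testing argument of Section 4.3, applied to $0$ and $f$, gives the bound. ∎
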